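\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}

\title{Tight Bounds on the Number of Linear Pieces in Distributionally Robust Partially Observable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the distributionally robust partially observable Markov decision process (DR-POMDP) with mean absolute deviation ambiguity sets. Nakao, Jiang and Shen proved that its finite-horizon value function is a maximum of linear functions, without bounding how many are needed. We determine the worst-case growth of this number. With $d$ states, $k\ge2$ actions, $m$ observations and $n$ periods, it is at most $2^{10d^2(km)^n}$. For every such $k$ and $m$ and every discount factor, one time-independent instance with $O(km)$ states needs $2^{\Omega((km)^n)}$ linear functions. This exceeds the number of deterministic policy trees, and it is doubly exponential even with a single observation. We also find the number of states at which doubly exponential growth begins. Every two-state instance has at most exponentially many pieces, whereas a fixed three-state instance has doubly exponentially many.
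\end{abstract}

\section{Introduction}
In a partially observable Markov decision process (POMDP), a decision maker (DM) controls a system whose state she cannot see, and bases her actions on a belief about that state. Over a finite horizon, the optimal value is a piecewise linear convex function of the belief. Exact algorithms store its linear pieces, so the number of pieces governs their cost.

When the transition-observation probabilities are poorly known, the DM may plan against the worst distribution of these probabilities in an ambiguity set. Nakao, Jiang and Shen \cite{NJS} introduced this model, called DR-POMDP. Their main theorem states that, for mean absolute deviation ambiguity sets, the value function in period $t$ has the form
\[
V^t(b)=\max_{\alpha\in\Lambda^t}\alpha^\top b .
\]
The set $\Lambda^t$ constructed in their proof is indexed by a continuum. They remark that its size grows exponentially even if it is finite, but they prove no bound.

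In this paper, we strengthen that theorem by bounding the smallest admissible $\Lambda^t$ from both sides. With $k\ge2$ actions, $m$ observations and $n$ remaining periods, the logarithm of its size is $O((km)^n)$, and a fixed instance attains this order. The growth is at most exponential with two states, as in the influenza model of \cite{NJS}. With three states it can already be doubly exponential.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the bounds. Section~\ref{sec:method} explains the two constructions behind the lower bounds, and Section~\ref{sec:end} concludes. The theorems are proved in the appendices.

\section{Literature Review}\label{sec:lit}
Ref.~\cite{SS} shows that the $n$-period value function of a POMDP is a maximum of linear functions, one for each of the $k^{1+m+\dots+m^{n-1}}$ deterministic policy trees. For a fixed POMDP with rational data, only $2^{O(n)}$ of these functions are distinct, since their coefficients have $O(n)$ bits. Ref.~\cite{Oso} proves convexity for robust POMDPs, where piecewise linearity may fail. Ref.~\cite{Sag} gives conditions for piecewise linearity and convexity in ambiguous POMDPs. Ref.~\cite{NJS} treats moment-based ambiguity, building on distributionally robust MDPs \cite{XM}.

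Robust POMDPs are closely related to partially observable stochastic games \cite{Bovy}. Ref.~\cite{Latha} gives reductions in both directions for polytopic uncertainty sets. Ref.~\cite{Horak} shows that the Bellman update of a one-sided game is a linear program when the continuation value is piecewise linear and convex. Finiteness of the number of pieces is a routine consequence of such a formulation, and Theorem~\ref{thm:upper}(i) is obtained in this way. Our contributions are the matching lower bound and the dependence on the number of states. We know of no earlier doubly exponential lower bound for this number.

The constructions borrow several ideas. Policies are described by realization plans \cite{vS}. Small linear programs can project onto polygons with exponentially many vertices \cite{BN}; the one we use is the sawtooth approximation of a parabola \cite{Yar}, in the relaxed form studied in \cite{BHH}. We compose it with itself by the recursive device of \cite{Sav}. Ref.~\cite{Bal} also exploits exponentially long chains of piecewise linear maps in value iteration, but there the horizon itself is exponentially long. The oscillating minimizer in our three-state example was suggested by the bad network flow problems of \cite{Zad}.

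\section{Problem Description}\label{sec:model}
Let $\mathcal S$, $\mathcal A$ and $\mathcal Z$ be the sets of states, actions and observations, of sizes $d$, $k$ and $m$. Action $a$ in state $s$ earns $r_{as}$, and the discount factor is $\beta\in(0,1]$. The next state and the observation are drawn from a vector $p_{as}$ in the simplex $\Delta(\mathcal S\times\mathcal Z)$. This vector is itself random. After seeing $a$, nature selects its distribution from
\begin{equation}\label{eq:mad}
\mathcal D_{as}=\{\mu:\ \E_{p\sim\mu}|p-\bar p_{as}|\le c_{as}\},
\end{equation}
where $\bar p_{as}\in\Delta(\mathcal S\times\mathcal Z)$, $c_{as}\ge0$, and the inequality is coordinatewise. The DM learns the realized vectors and the observation at the end of the period. An \emph{instance} consists of these data, none of which depends on time or on the horizon.

Write $V_n$ for the value function with $n$ periods remaining, which is $V^{T-n}$ in \cite{NJS}. We extend it from beliefs to $\R^d_+$ by positive homogeneity. With $J_zp=(p(s',z))_{s'\in\mathcal S}$, the Bellman equation \cite[Proposition 1]{NJS} becomes $V_0=0$ and
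\begin{equation}\label{eq:bellman}
V_{n+1}(x)=\max_{a}\Big\{r_a^\top x+\beta\min_{\mu_s\in\mathcal D_{as}}\E_{p\sim\otimes_s\mu_s}\sum_zV_n\Big(\sum_sx_sJ_zp_s\Big)\Big\}.
\end{equation}
The \emph{number of pieces} $N_n$ is the least size of a set $\Lambda_n$ such that $V_n(x)=\max_{\alpha\in\Lambda_n}\alpha^\top x$ on $\R^d_+$. Below, $\Lambda_n$ denotes a set of this least size.

\section{Value Function of DR-POMDP}\label{sec:main}
\subsection{Distributionally Robust Bellman Equation}
We first recall the reformulation behind Theorem 1 of \cite{NJS}, with a short proof. Put
\[
P_{as}=\{p\in\Delta(\mathcal S\times\mathcal Z):|p-\bar p_{as}|\le c_{as}\},\qquad
H_a\big((\alpha_z)_z\big)_s=r_{as}+\beta\min_{p\in P_{as}}\sum_z\alpha_z^\top J_zp .
\]
Each coordinate of $H_a$ is continuous, concave and nondecreasing.

\begin{proposition}\label{prop:backup}
Suppose that $V_n(x)=\max_{\alpha\in\Gamma}\alpha^\top x$ on $\R^d_+$, with $\Gamma$ compact and convex. Then $V_{n+1}=\max_aQ^a_{n+1}$, where
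\begin{align}
Q^a_{n+1}(x)&=r_a^\top x+\beta\min_{p_s\in P_{as}}\sum_zV_n\Big(\sum_sx_sJ_zp_s\Big)\label{eq:primal}\\
&=\max_{\alpha_z\in\Gamma}\ x^\top H_a\big((\alpha_z)_z\big).\label{eq:dual}
\end{align}
Hence the hypothesis holds for every $n$, with $\Gamma_0=\{0\}$ and $\Gamma_{n+1}=\conv\bigcup_aH_a(\Gamma_n^m)$.
\end{proposition}
\begin{proof}
The mean of every member of $\mathcal D_{as}$ lies in $P_{as}$, and every point mass on $P_{as}$ belongs to $\mathcal D_{as}$. The integrand in \eqref{eq:bellman} is convex in $(p_s)_s$, so Jensen's inequality gives \eqref{eq:primal}. Now substitute the formula for $V_n$ and exchange the minimum and maximum by the bilinear minimax theorem. The minimum then separates over $s$, which gives \eqref{eq:dual}.
\end{proof}

\subsection{Bounds on the Number of Pieces}
\begin{theorem}\label{thm:upper}
For every instance and every $n$, the number $N_n$ is finite. Moreover:
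\begin{enumerate}
\item[(i)] if $km\ge2$, then $\log_2N_n\le10d^2(km)^n$;
\item[(ii)] $\log_2N_n\le C(4d^3)^n$, where $C$ depends only on $d$, $k$ and $m$;
\item[(iii)] if $d=2$, then $N_n\le(4km^2\,81^m)^n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. With one action, $V_n$ is linear by \eqref{eq:dual}. In every other case, the next theorem with $\ell=km$ shows that the order $(km)^n$ in part (i) is attained.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $m\ge1$ and $2\le\ell\le km$ be integers, and let $\beta\in(0,1]$. There is an instance with $k$ actions, $m$ observations, discount factor $\beta$ and $d\le50\ell$ states such that
\[
N_n\ge2^{\ell^{\,n-7}/d}-2d-1\qquad\text{for all }n\ge7 .
\]
Its data are rational if $\beta$ is rational.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For example, a POMDP with two actions and one observation has at most $2^n$ pieces, while a DR-POMDP with the same parameters can have $2^{\Omega(2^n)}$.

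\begin{remark}
Suppose \eqref{eq:mad} is replaced by finitely many constraints $\E\,g(p)\le c$ with $g$ convex and piecewise linear. Proposition~\ref{prop:backup} then holds with $P_{as}$ defined by the constraints $g(p)\le c$, and the proof of part (i) gives $\log N_n=O((km)^n)$. Thus the same order is tight for this larger class.
\end{remark}

\subsection{Case of Three States}
Theorem~\ref{thm:upper}(iii) does not extend beyond two states.

\begin{theorem}\label{thm:three}
There is an instance with three states and rational data such that $N_{9j+1}\ge2^{2^j}$ for all $j\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:three}. To summarize the bounds, let $G(d,k,m)$ be the supremum of $\limsup_n(\log_2 2N_n)^{1/n}$ over the instances of size $(d,k,m)$. Adding unreachable states, duplicate actions or unused observations does not decrease $N_n$. The three theorems therefore give the following.

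\begin{corollary}
For $k\ge2$,
\[
\min\{km,\lfloor d/50\rfloor\}\le G(d,k,m)\le\min\{km,4d^3\}.
\]
In particular, $G=km$ whenever $d\ge50km$, and $\log G=\Theta(\log\min\{d,km\})$ whenever $d\ge100$. Furthermore, $G(2,k,m)=1$, while $G(3,k,m)\ge2^{1/9}$ for all sufficiently large $k$ and $m$.
\end{corollary}

\section{Construction Method}\label{sec:method}
Both lower bounds encode a fine interpolation of a parabola in $V_n$. For $\delta>0$, let $q_\delta:\R\to\R$ be the piecewise linear interpolant of $t^2$ on the grid $\delta\mathbb Z$. It is even and convex, $q_\delta(t)-t^2$ has period $\delta$, and $q_{c\delta}(ct)=c^2q_\delta(t)$ for $c>0$.

\subsection{Halving the Mesh}
For Theorem~\ref{thm:lower}, the DM stores the variables of a long linear program in her action probabilities at different nodes of a policy tree. Nature can move to any violated constraint. We use the following known program \cite{Yar,BHH}, in which each new variable halves the mesh. Let $\tau(x)=\min\{2x,2-2x\}$.

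\begin{proposition}\label{prop:chain}
For $x_0\in[0,1]$ and $L\ge0$,
\[
f_L(x_0):=\max\Big\{\sum_{i=1}^L4^{-i}x_i:\ 0\le x_i\le\tau(x_{i-1}),\ 1\le i\le L\Big\}=x_0-q_{2^{-L}}(x_0).
\]
\end{proposition}
\begin{proof}
Both sides vanish for $L=0$. For $L\ge1$, we have $f_L(x)=\frac14\max_{0\le y\le\tau(x)}(y+f_{L-1}(y))$. By induction, $y+f_{L-1}(y)$ interpolates $2y-y^2$, so it is nondecreasing on $[0,1]$ and $y=\tau(x)$ is optimal. The map $\tau$ sends each grid interval of length $2^{-L}$ affinely onto one of length $2^{1-L}$. Finally, $\frac14(2\tau(x)-\tau(x)^2)=x-x^2$.
\end{proof}

\subsection{Squaring the Mesh}
That construction uses a separate state for each type of constraint. For Theorem~\ref{thm:three}, we instead use an identity with only one auxiliary variable.

\begin{proposition}\label{prop:square}
If $\delta$ is a positive integer multiple of $\varepsilon>0$, then for every $t\in\R$,
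\[
q_\varepsilon(t)=\min_{v\in\R}\Big\{\tfrac12q_\delta(t+v)+\tfrac12q_\delta(t-v)+q_\varepsilon(v)-5\delta v+3\delta^2\Big\}.
\]
The minimum is attained at $v=\delta+\operatorname{dist}(t,\delta\mathbb Z)\in[\delta,3\delta/2]$.
\end{proposition}
\begin{proof}
Both interpolants satisfy $q(y\pm\delta)=q(y)\pm2\delta y+\delta^2$. With $v=u+\delta$, the expression in braces therefore equals
\[
\Theta(t,u)=\tfrac12q_\delta(t+u)+\tfrac12q_\delta(t-u)+q_\varepsilon(u)-\delta u .
\]
The difference $\Theta(t,u)-q_\varepsilon(t)$ is even and $\delta$-periodic in $t$, so we may assume $0\le t\le\delta/2$. Then $t\in[j\varepsilon,(j+1)\varepsilon]$ for an integer $j$ with $0\le2j<\delta/\varepsilon$. Hence $q_\varepsilon$ has the subgradient $(2j+1)\varepsilon\in[0,\delta]$ at $t$. Also $q_\delta(y)\ge\delta|y|$, with equality for $|y|\le\delta$. Thus
\[
\Theta(t,u)\ge\delta\max\{t,|u|\}-\delta u+q_\varepsilon(u)\ge\delta(t-u)_++q_\varepsilon(u)\ge q_\varepsilon(t),
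\]
with equality throughout at $u=t$.
\end{proof}

Take $\varepsilon=\delta^2$. The identity needs $q_\varepsilon$ only on $(0,2\delta)$, where it is a rescaled copy of $q_\delta$ on $(0,2)$. So three copies of $q_\delta$ produce $q_{\delta^2}$. The rescaling factor changes from round to round, and the instance will have to generate it as well.

\section{Conclusion}\label{sec:end}
We showed that the DR-POMDP value function has $2^{\Theta((km)^n)}$ pieces in the worst case, once there are enough states, and that three is the least number of states allowing doubly exponential growth. The exact value of $G(d,k,m)$ for small $d\ge3$ remains open. Our three-state instance uses a small discount factor, and we have not minimized its numbers of actions and observations. The lower bounds concern exact representations and do not rule out small approximate ones.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
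Write $P_{as}=\{p:l_{as}\le p\le l_{as}+w_{as},\ \one^\top p=1\}$ with $l_{as},w_{as}\ge0$.

\paragraph{Finiteness and part (i).}
Let $\mathcal E_n=\{(x,u):x\ge0,\ u\ge V_n(x)\}$. Substitute $y_{as}=x_sp_s$ in \eqref{eq:primal}. Then $(x,u)\in\mathcal E_{n+1}$ if and only if $x\ge0$ and there are $y_{as}$ and $u_{az}$ such that, for all $a,s,z$,
\begin{gather*}
x_sl_{as}\le y_{as}\le x_s(l_{as}+w_{as}),\qquad \one^\top y_{as}=x_s,\\
\Big(\sum_sJ_zy_{as},\,u_{az}\Big)\in\mathcal E_n,\qquad u\ge r_a^\top x+\beta\sum_zu_{az}.
\end{gather*}
By induction, $\mathcal E_n$ is a projection of a polyhedron described by equations and $e_n$ inequalities, where $e_0=d+1$ and
\[
e_{n+1}\le km\,e_n+d+k+2d^2km\le km(e_n+4d^2).
\]
For $km\ge2$, this gives $e_n\le10d^2(km)^n$. The pieces of $V_n$ correspond to distinct facets of $\mathcal E_n$. Their preimages are distinct nonempty faces of the polyhedron, which has at most $2^{e_n}$ such faces.

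\paragraph{A separable form of the update.}
Fix $a$ and drop it from the notation. Put $N=N_n$ and $\Gamma=\conv\Lambda_n$. Regard $\alpha=(\alpha_z)_z$ as a vector indexed by $i\in\mathcal S\times\mathcal Z$. Linear programming duality gives
\[
\min_{p\in P_s}p^\top\alpha=\max_{\lambda_s\in\R}\Big\{l_s^\top\alpha+(1-\one^\top l_s)\lambda_s-\sum_iw_s(i)(\lambda_s-\alpha(i))_+\Big\}.
\]
The maximum is attained with $\lambda_s$ equal to a coordinate of $\alpha$. Grouping the terms by $z$, we can write \eqref{eq:dual} as
\begin{equation}\label{eq:sep}
Q(x)=\max_{\lambda\in\R^d,\ \alpha_z\in\Gamma}\ x^\top\sum_z\Psi_z(\alpha_z,\lambda).
\end{equation}
Here each $\Psi_z$ is a continuous map into $\R^d$, and it is affine wherever the signs of the differences $\alpha_z(s')-\lambda_s$ are fixed.

\paragraph{Part (ii).}
Implied constants depend only on $d,k,m$. The polytope $\Gamma$ is described by $M=O(N^d)$ inequalities. Let $\mathcal H$ consist of the corresponding affine functions and the $d^2$ functions $\alpha(s')-\lambda_s$, all viewed as functions on $\R^d\times\R^d$. We may restrict $\lambda$ to a cube $[-R,R]^d$ containing $\Gamma$.

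For fixed $x$ and $\lambda$, the maximum of $x^\top\Psi_z(\cdot,\lambda)$ over $\Gamma$ is attained where $d$ members of $\mathcal H$ with linearly independent $\alpha$-parts vanish. This point is $A_j(\lambda)$ for one of $O(M^d)$ fixed affine maps $A_j$.

Subdivide the cube according to the signs of the $O(M^{d+1})$ affine functions $\lambda\mapsto h(A_j(\lambda),\lambda)$, $h\in\mathcal H$. Take an optimal solution of \eqref{eq:sep} with $\alpha_z=A_{j_z}(\lambda)$. As $\lambda$ moves in the closure of its cell, these points remain in $\Gamma$ and the objective is affine. So some vertex of the subdivision is an optimal $\lambda$. There are $O(M^{d(d+1)})$ vertices, and they do not depend on $x$.

For each vertex $\lambda$, maximizing over $\alpha$ gives a sum of $m$ convex functions of $x$, each with $O(M^d)$ pieces. This sum is linear on the cells of an arrangement of $O(M^{2d})$ hyperplanes, so it has $O(M^{2d^2})$ pieces. Therefore
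\[
N_{n+1}=O(M^{3d^2+d})=O\big(N_n^{4d^3}\big).
\]
Taking logarithms and iterating proves (ii).

\paragraph{Part (iii).}
Let $d=2$. The coordinatewise maximal points of $\Gamma$ form a polygonal path $\Pi$ with $N$ vertices. Along $\Pi$, one coordinate strictly increases and the other strictly decreases.

Fix $x$. By monotonicity of $H_a$, problem \eqref{eq:sep} has an optimal solution in which every $\alpha_z$ lies on $\Pi$ and every $\lambda_s$ equals some $\alpha_z(s')$. Call the signs of the $4m$ differences $\alpha_z(s')-\lambda_s$ its \emph{type}. There are at most $81^m$ types.

Given a type, form a graph on $\mathcal Z\sqcup\mathcal S$ with an edge between $z$ and $s$ for each equality $\alpha_z(s')=\lambda_s$. Every component contains an observation, so there are at most $m$ components. For a component $C$, let $Y_C$ be the convex set of assignments to its variables that satisfy its equalities and $\alpha_z\in\Gamma$. Let $Y'_C\subseteq Y_C$ be the subset on which every $\alpha_z$ lies on $\Pi$.

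We claim that $Y'_C$ is a union of at most $mN+1$ segments or points. First impose only the equalities of a spanning tree of $C$. Either coordinate of a point of $\Pi$ determines the other, continuously and strictly monotonically. The solutions are thus parametrized by one coordinate ranging over a closed interval, and each $\alpha_z$ passes each vertex of $\Pi$ at most once. This gives at most $mN+1$ segments. The remaining equalities intersect each segment with a linear subspace, which proves the claim.

On points of the given type, $\sum_z\Psi_z$ equals $\sum_C\Phi_C$, where $\Phi_C$ is an affine map of the variables of $C$ into $\R^2$. All points of $\prod_CY_C$ near our optimal solution have the same type. So that solution is a local maximizer of the affine function $x^\top\sum_C\Phi_C$ on the convex set $\prod_CY_C$, and hence a global one. Since it lies in $\prod_CY'_C$,
\[
Q(x)=\max\Big\{x^\top y:\ y\in\sum_C\conv\Phi_C(Y'_C)\Big\}.
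\]
Each summand is a polygon with at most $2(mN+1)\le4mN$ vertices. In the plane, the number of vertices is subadditive under Minkowski sums. The sum therefore has at most $4m^2N$ vertices, and it depends only on the action and the type.

It follows that, at every $x$, $V_{n+1}$ agrees with one of at most $4km^2\,81^mN$ fixed linear functions. Each piece of $V_{n+1}$ is active on an open set, so it must be one of these functions. Iterating from $N_0=1$ proves (iii). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{Step 1: plans.}
Fix $n\ge7$, and let
\[
K_n=\{\alpha:\alpha^\top x\le V_n(x)\text{ for all }x\ge0\}=\Gamma_n-\R^d_+=\conv\Lambda_n-\R^d_+ .
\]
A \emph{node} is a word $v$ over $\mathcal A\times\mathcal Z$ of length $|v|<n$, and its \emph{height} is $n-|v|$. A \emph{plan} is a family $\rho_{v,a}\ge0$ whose sums $\rho_v=\sum_a\rho_{v,a}$ satisfy $\rho_\emptyset=1$ and $\rho_{v(a,z)}=\rho_{v,a}$. Given a plan, set $y_v=0$ for $|v|\ge n$, and at nodes set
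\begin{equation}\label{eq:plan}
y_v(s)=\sum_a\Big[\rho_{v,a}r_{as}+\beta\min_{p\in P_{as}}\sum_zy_{v(a,z)}^\top J_zp\Big].
\end{equation}
Let $Y_n$ be the set of all resulting vectors $y_\emptyset$, with $Y_0=\{0\}$. Then
\begin{equation}\label{eq:K}
K_n=Y_n-\R^d_+ .
\end{equation}
Indeed, by homogeneity, $Y_{n+1}$ consists of the convex combinations of one point from each set $H_a(Y_n^m)$. By induction and monotonicity, $H_a(Y_n^m)-\R^d_+=H_a(\Gamma_n^m)-\R^d_+$, and this set is convex by concavity. Proposition~\ref{prop:backup} now gives \eqref{eq:K} for $n+1$.

Fix two actions $a_1\ne a_2$. The \emph{signal} at a node is $\theta_v=\rho_{v,a_1}-\rho_{v,a_2}$, and we put $\theta_v=0$ for $|v|\ge n$. Every family of node signals with $|\theta_v|\le(2k)^{-n}$ comes from a plan with $\rho_v\ge(2k)^{-|v|}$. To construct it, proceed from the root, split $\rho_v$ equally among the actions, and move $\theta_v/2$ from $a_2$ to $a_1$.

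\paragraph{Step 2: a linear system on the signals.}
Name $\ell$ distinct letters of $\mathcal A\times\mathcal Z$ by $\mathtt1,\mathtt2,\dots,\ell$. Call a node \emph{active} if it uses only these letters. For an active node of height at least $7$, put
\[
\xi_v=(\xi_v^{\rm in},\xi_v^{\rm out})=(\theta_{v\mathtt2\mathtt1^i})_{i=0}^5\in\R^3\times\R^3 .
\]
The word $v\mathtt2\mathtt1^i$ is a node and determines both $v$ and $i$. So the coordinates of all the vectors $\xi_v$ are distinct signals.

Let $\mathcal C$ be the cone of pairs $((h,x,u),(h',x',u'))$ satisfying
\[
h'=h,\qquad 0\le x'\le2x,\qquad x'\le2h-2x,\qquad 4u=x'+u' .
\]
Consider the following constraints at active nodes:
\begin{align}
&\xi_v\in\mathcal C&&\text{at height }7,\label{eq:base}\\
&\xi_v^{\rm in}=\xi_{v\mathtt1}^{\rm in},\quad \xi_{vj}^{\rm out}=\xi_{v(j+1)}^{\rm in}\ \ (j<\ell),\quad \xi_{v\ell}^{\rm out}=\xi_v^{\rm out}&&\text{at height}>7.\label{eq:link}
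\end{align}
By induction on the height, the possible values of $\xi_\emptyset$ form the $L$-fold composition $\mathcal C^L$ of the relation $\mathcal C$, where $L=\ell^{\,n-7}$.

Let $W$ be the set of suffixes, including the empty word, of the words $j\mathtt2\mathtt1^i$ with $1\le j\le\ell$ and $0\le i\le5$. Then $|W|\le6\ell+12$. Constraints \eqref{eq:base} and \eqref{eq:link} consist of $7$ and $6(\ell+1)$ inequalities, respectively, of the form $\sum_{w\in W}c_w\theta_{vw}\ge0$. The coefficients do not depend on $v$ or $n$.

\paragraph{Step 3: the instance.}
There is an absorbing sink with reward zero. Unless stated otherwise, an action earns zero, leads to the sink and emits a fixed observation. Only the audit states below have ambiguity. Each formula for $y_v$ follows directly from \eqref{eq:plan}.
\begin{itemize}
\item \emph{Readers} $(w,\pm)$, for $w\in W$. State $(\emptyset,\pm)$ earns $\pm1$ under $a_1$ and $\mp1$ under $a_2$. If $j=(a,z)$, then under action $a$ the state $(jw,\pm)$ moves to $(w,\pm)$ and emits $z$. Thus $y_v(w,\pm)=\pm\beta^{|w|}\theta_{vw}$.

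\item \emph{Clocks.} For $i\ge1$, let $\chi(i)$ be the indicator of $i\ne7$ in the case of \eqref{eq:base}, and of $i\le7$ in the case of \eqref{eq:link}. Set $\chi(0)=0$. For each of these two functions, take a path of eight states that is traversed under every action. Its $i$th state earns $\beta^{1-i}(\chi(i)-\chi(i-1))$. Since $\chi$ is constant on $i\ge8$, the first state has $y_v=\rho_v\chi(n-|v|)$.

\item \emph{Tests}, one for each inequality. Under each action, the reward and transition-observation vector of a test are a fixed convex combination of those of the readers and the first state of the appropriate clock. Its $y_v$ is then the same combination of theirs. Give $(w,\operatorname{sign}c_w)$ a weight proportional to $|c_w|\beta^{-|w|}$, and the clock a weight proportional to $1$. Then $y_v$ is a positive multiple of
\[
\sum_wc_w\theta_{vw}+\rho_v\chi(n-|v|).
\]

\item \emph{Audits}, one for each letter $j=(a,z)$ among $\mathtt1,\dots,\ell$. Let $\mathcal T$ be the set of tests and audits. Under action $a$, the set $P_{as}$ of this audit is the whole face $\Delta(\mathcal T\times\{z\})$. This has the form \eqref{eq:mad}: take $\bar p$ in the face, with $c=1$ on its coordinates and $c=0$ elsewhere. The audit has $y_v=\beta\min_{s\in\mathcal T}y_{vj}(s)$.
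\end{itemize}
The instance does not depend on $n$. Its number of states is
\[
d\le1+2(6\ell+12)+16+(6\ell+13)+\ell\le50\ell .
\]

By the audit formula, $y_\emptyset\ge0$ on $\mathcal T$ if and only if every test is nonnegative at every active node. This implies \eqref{eq:base} and \eqref{eq:link}, because the clock term vanishes at the relevant heights. Conversely, take signals satisfying these constraints, scale them by a small positive factor, and use the plan from Step 1. At all other heights the clock term is at least $(2k)^{-n}$, so every test is nonnegative.

\paragraph{Step 4: counting.}
For $\alpha\in\R^d$, put $\xi(\alpha)=(\beta^{-i-1}\alpha(\mathtt2\mathtt1^i,+))_{i=0}^5$, and consider the conditions
\begin{equation}\label{eq:section}
\alpha\ge0\text{ on }\mathcal T,\qquad \alpha(\mathtt2\mathtt1^i,+)+\alpha(\mathtt2\mathtt1^i,-)=0\quad(0\le i\le5).
\end{equation}
Suppose that $\alpha\in K_n$ satisfies \eqref{eq:section}. By \eqref{eq:K}, $\alpha\le y_\emptyset$ for some plan. Then $y_\emptyset\ge0$ on $\mathcal T$. Also $\alpha$ and $y_\emptyset$ agree on the twelve readers in \eqref{eq:section}, because both have zero sum on each pair. Hence $\xi(\alpha)=\xi_\emptyset\in\mathcal C^L$. Conversely, Step 3 shows that every point of $\mathcal C^L$ has a positive multiple of this form. Writing $\Lambda_n=\{\alpha^1,\dots,\alpha^{N_n}\}$, we obtain
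\[
\mathcal C^L=\Big\{\xi(\alpha):\ \alpha=\sum_j\lambda_j\alpha^j-\nu,\ \ \lambda\ge0,\ \nu\ge0,\ \ \alpha\text{ satisfies \eqref{eq:section}}\Big\}.
\]
The case $\lambda=0$ contributes only $\xi(\alpha)=0$.

Now require $h=1$ in the input and $u=0$ in the output, and project onto the input coordinates $(x,u)$. The result is a polygon whose upper boundary is the graph of $f_L$. By Proposition~\ref{prop:chain}, it has at least $2^L$ vertices.

After adding slack variables for $\mathcal T$, this polygon is a linear image of a polyhedron in standard form. That polyhedron has at most $N_n+2d$ nonnegative variables and $|\mathcal T|+8\le d$ equations. Each vertex of the polygon is the image of a vertex of the polyhedron. The latter is determined by its support, which has size at most $d$. Therefore $2^L\le(N_n+2d+1)^d$, as required. \qed

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}
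We express Proposition~\ref{prop:square} as a fixed program acting on functions of three variables. We then show that three states can execute any such program.

Let $\Omega=\{\zeta\in\R^3_+:\zeta_3\le\zeta_1+\zeta_2\}$, and let $e_1,e_2,e_3$ be the unit vectors. A \emph{program} is a finite set $I$ of registers, each carrying one fixed instruction of type (L), (S) or (M) below. A \emph{run} assigns to each register $i$ and time $n\ge1$ a function $F^i_n$ on a possibly empty set $\Omega^i_n\subseteq\Omega$. For every $\zeta\in\Omega^i_{n+1}$, the instruction of $i$ must hold, with its right side defined:
\begin{enumerate}
\item[(L)] $F^i_{n+1}(\zeta)=F^j_n(M\zeta)$, for a given register $j$ and rational matrix $M$;
\item[(S)] $F^i_{n+1}(\zeta)=\sum_{j\in J}F^j_n(\zeta)$, for a given set $J\subseteq I$;
\item[(M)] $F^i_{n+1}(\zeta)=F^j_n(\zeta+ve_3)$, for a given register $j$ and some $v>0$ such that $v'\mapsto F^j_n(\zeta+v'e_3)$ is defined near $v$ and has a local minimum there.
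\end{enumerate}
We also require that each $F^i_1$ is the restriction of a maximum of finitely many rational linear functions, and that $|F^i_n(\zeta)|\le C\|\zeta\|_1$ with $C$ independent of $i$ and $n$.

\begin{lemma}\label{lem:program}
There are a program, a run and a register $i$ such that $F^i_{9j+1}(t,1,0)=q_{\delta_j}(t)$ for all $0<t<2$ and $j\ge0$, where $\delta_j=2^{-2^j-1}$.
\end{lemma}
\begin{proof}
We work with positively homogeneous functions on open cones in $(0,\infty)^2$, stored on the plane $\zeta_3=0$. Consider an assignment
\[
F(\xi)=\min_v\sum_jF_j\big(M_j(\xi,v)\big),
\]
where the $M_j$ are fixed rational $2\times3$ matrices. Suppose that each $\xi$ in the domain of $F$ has a minimizer with $0<v<\xi_1+\xi_2$ at which all terms are defined. Then the assignment is executed in three time steps: one instruction (L) for each term, followed by (S), followed by (M).

Positive coefficients can be absorbed into $M_j$ by homogeneity. Copying a function, with or without a linear change of variables, is the case in which $v$ does not appear. We keep the function $\xi_1-\xi_2$ available by copying it. This supplies any fixed rational linear term in $(\xi,v)$, as a difference of two forms with positive coefficients.

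Write $q_\delta(t,h)=h\,q_\delta(t/h)$. A round starts with $\delta=\delta_j\le1/4$ and the functions
\[
q(t,h)=q_\delta(t,h)\ \text{ on }0<t<2h,\qquad \psi(y,w)=|w-\delta y|\ \text{ on }y,w>0 .
\]
The slopes of $q$ lie in $[0,4]$ in its first variable and in $[-4,0]$ in its second. Put $\varepsilon=\delta^2$. The round has three stages.

\emph{Stage 1.} Compute
\begin{align*}
\psi'(y,w)&=\min_v\{\psi(y,v)+\psi(v,w)\}=|w-\varepsilon y|&&(y,w>0),\\
\phi(u,g)&=\min_v\{10\psi(u,v)+q(v,g)-5v+3g\}=q_\delta(\delta u,g)-5\delta u+3g&&(0<\delta u<2g).
\end{align*}
In each line the slope of the first term dominates the others, so the minimizer is the zero of that term. These zeros are $v=\delta y$ and $v=\delta u$.

\emph{Stage 2.} For the same reason, $v=\varepsilon h$ is the minimizer in
\[
\phi'(u,h)=\min_v\{10\psi'(h,v)+\phi(u,v)\}=q_\varepsilon(u,h)-5\delta u+3\delta^2h\qquad(0<u<2\delta h).
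\]
Here we used $q_\delta(\delta u,\delta^2h)=q_\varepsilon(u,h)$.

\emph{Stage 3.} Replace $\psi(y,w)$ by $\psi'(2y,w)=|w-2\varepsilon y|$. For $0<t<2h$, replace $q(t,h)$ by
\[
\min_v\Big\{2q\big(\tfrac{t+h}2+v,h\big)+2q\big(\tfrac{t+h}2-v,h\big)+4\phi'(v,h)-2t-h\Big\}.
\]
Proposition~\ref{prop:square} gives a minimizer $v\in[\delta h,3\delta h/2]$. All terms are defined there, because $h/2<(t+h)/2<3h/2$ and $v\le3h/8$. The value is
\[
4q_\varepsilon\big(\tfrac{t+h}2,h\big)-2t-h=q_{2\varepsilon}(t+h,h)-2t-h=q_{2\varepsilon}(t,h),
\]
where the last equality holds because $1$ is a multiple of $2\varepsilon$.

Functions needed in later stages are copied along, and a register has empty domain when it is not in use. No instruction depends on $\delta$, and the bound $|F^i_n(\zeta)|\le C\|\zeta\|_1$ follows from the displayed formulas. A round takes nine time steps and replaces $\delta_j$ by $2\delta_j^2=\delta_{j+1}$. Starting at time $1$ with $\delta_0=1/4$ proves the lemma.
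\end{proof}

\begin{lemma}\label{lem:simulate}
For every run there are a three-state instance with rational data, matrices $E_i$ with $E_i\Omega\subseteq\R^3_+$, vectors $g_i$ and numbers $\eta_n>0$ such that
\begin{equation}\label{eq:inv}
V_n(E_i\zeta)=g_i^\top E_i\zeta+\eta_nF^i_n(\zeta)\qquad(i\in I,\ n\ge1,\ \zeta\in\Omega^i_n).
\end{equation}
\end{lemma}
\begin{proof}
Each register will occupy its own region of the belief simplex. We write $|x|=\one^\top x$. We choose small positive rationals $\gamma,\kappa,\beta,\eta$ in this order, and set $\eta_n=\eta(\beta\kappa)^{n-1}$.

\emph{Step 1: regions.}
Add three labels $0,+,-$ to $I$. For $i\in I\cup\{0\}$, choose distinct rational unit vectors $(c_i,s_i)$ with positive entries. Put
\begin{gather*}
b_i=(c_i,s_i,1),\qquad g_i=(c_i,s_i,0)-\tfrac14\one,\qquad \hat b=b_0/|b_0|,\\
b_*=(\tfrac12,\tfrac12,0),\qquad g_+=(4,-2,-5),\qquad g_-=(-2,4,-5).
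\end{gather*}
Let $U(x)$ be the maximum of $g_i^\top x$ over all labels. At $b_i$ the only maximizer is $i$, and
\[
U(b_i)/|b_i|\ge(1+\sqrt2)^{-1}-\tfrac14>\tfrac18 .
\]
At $b_*$ the maximizers are $+$ and $-$, and $U(b_*)=1$. Also $U(e_3)=-\frac14$.

Choose $\sigma>0$ and conical neighborhoods $\mathcal N_i$ of $b_i$ and $\mathcal N_*$ of $b_*$, relative to $\R^3_+$, on which every label other than those maximizers gives at most $U(x)-\sigma|x|$. Define
\[
E_i\zeta=\operatorname{diag}(b_i)\big[(\zeta_1+\zeta_2)\one+\gamma(0,\zeta_2,\zeta_3)\big].
\]
For small $\gamma$ we have $E_i\Omega\subseteq\mathcal N_i$. Each $E_i$ is invertible, $E_ie_3=\gamma e_3$, and $E_jE_i^{-1}$ is a positive diagonal matrix.

\emph{Step 2: working actions.}
Each label $i$ has one \emph{working action}. We describe it by listing the vectors $\sum_sx_sJ_zp_s$ that it sends to distinct observations.
\begin{enumerate}
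\item[(L)] Put $\tilde M=\kappa E_jME_i^{-1}$. Nature chooses $u_s\in[0,x_s/10]$ for $s=1,2,3$. The action sends $u$ and the three vectors $\frac14|x|b_*+((\tilde Mx)_s-u_s)e_1$.
\item[(S)] The action sends $\kappa E_jE_i^{-1}x$ for each $j\in J$.
\item[(M)] Nature chooses $u\in[0,x_3/10]$. The action sends $\kappa E_jE_i^{-1}x+ue_3$ and $\frac12|x|\hat b-ue_3$.
\end{enumerate}
For the labels $0,+,-$ the list is empty. In every case, the remaining mass is linear in $x$ and independent of $u$. It is sent to one more observation as a multiple of $\hat b$.

Setting $x=e_s$ gives the admissible vectors $p_s$, and these are probability vectors for small $\kappa$. Either $p_s$ is fixed, or nature transfers an amount in $[0,1/10]$ between two of its coordinates. The latter set has the form $P_{as}$: take $\bar p_{as}$ to be its midpoint, with $c_{as}=1/20$ on those two coordinates and $c_{as}=0$ elsewhere.

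For $x=E_i\zeta$ with $\zeta\in\Omega^i_{n+1}$, nature's \emph{intended choice} is $u=\tilde Mx=\kappa E_jM\zeta$ in (L) and $u=\kappa\gamma v$ in (M). These choices are nonnegative and of order $\kappa(\zeta_1+\zeta_2)$. Every coordinate of $x$ is at least a constant times $\zeta_1+\zeta_2$. So for small $\kappa$ they are feasible, and the second vector in (M) lies in the interior of $\mathcal N_0$.

At the intended choice, the sum of $U$ over the vectors sent equals $l_i^\top x$ for a fixed vector $l_i$. In case (M) the terms in $u$ cancel, because $g_j$ and $g_0$ have the same third coordinate. For $i\in\{0,+,-\}$ we have $l_i=U(\hat b)\one$. As $\kappa\to0$, the other $l_i$ tend to $(\frac34+\frac14U(\hat b))\one$ in case (L), and to $U(\hat b)\one$ in cases (S) and (M). We fix $\kappa$ so that every $l_i\ge\frac1{10}\one$. The working action of label $i$ receives the reward vector $g_i-\beta l_i$.

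\emph{Step 3: starting actions.}
For each $i\in I$ and each linear function $\alpha^\top\zeta$ in the maximum defining $F^i_1$, add a \emph{starting action} of label $i$ with reward vector $g_i+\eta E_i^{-\top}\alpha$. If $\Omega^i_1$ is empty, or if $i\in\{0,+,-\}$, add one with reward vector $g_i$. Every starting action moves to state $3$ and emits a fixed observation.

Take $\beta$ small and $\eta$ small relative to $\beta$. The rewards are then bounded by a constant, and so are the sets $\Gamma_n$, uniformly in $n$. By \eqref{eq:dual}, if $a$ has label $i$, then $Q^a_n$ is a maximum of linear functions whose coefficient vectors lie within $O(\beta)$ of $g_i$. Consequently, for every $n\ge1$:
\begin{enumerate}
\item[(a)] only actions of label $i$ are optimal on $\mathcal N_i\setminus\{0\}$, and only those of label $\pm$ on $\mathcal N_*\setminus\{0\}$;
\item[(b)] at every point of $\mathcal N_i$, $V_n$ has a subgradient with entries in $[-1,1]$;
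\item[(c)] $V_n(e_3)\le-\frac18$.
\end{enumerate}

\emph{Step 4: induction.}
We prove \eqref{eq:inv} together with the statement that $V_n=U$ on $\mathcal N_0\cup\mathcal N_*$. At $n=1$, working actions earn at most $U(x)-\beta|x|/10$. The starting actions of the relevant labels give the asserted values, which are at least $U(x)-O(\eta)|x|$. With (a), this proves the base case.

Assume both statements at time $n$, and let $x=E_i\zeta$ with $0\ne\zeta\in\Omega^i_{n+1}$. Under the working action of $i$, the intended choice gives the continuation value
\begin{equation}\label{eq:cont}
l_i^\top x+\kappa\eta_nF^i_{n+1}(\zeta),
\end{equation}
by the induction hypothesis and the homogeneity of $V_n$. We check that this choice is optimal for nature in \eqref{eq:primal}. Nature's objective is convex in $u$, so local optimality suffices.

In case (S) there is no choice. In case (M), the objective near the intended choice is
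\[
l_i^\top x+\kappa\eta_nF^j_n\big(\zeta+\tfrac{u}{\kappa\gamma}e_3\big),
\]
which has a local minimum at $u=\kappa\gamma v$. In case (L), for small $t$,
\[
V_n\big(\tfrac14|x|b_*+te_1\big)=\tfrac14|x|+\max\{4t,-2t\}\ge\tfrac14|x|+2|t| .
\]
A small deviation from $u=\tilde Mx$ thus raises the sum of the three terms of this kind by at least $2\|u-\tilde Mx\|_1$. By (b), it lowers $V_n(u)$ by at most $\|u-\tilde Mx\|_1$. Hence \eqref{eq:cont} is the minimum in all three cases.

Adding the reward, the working action has value $g_i^\top x+\eta_{n+1}F^i_{n+1}(\zeta)$. Since the run is bounded, this is at least $g_i^\top x-O(\eta)|x|$, uniformly in $n$. By (c), a starting action of label $i$ has value at most $g_i^\top x+(O(\eta)-\beta/8)|x|$, which is smaller. Together with (a), this proves \eqref{eq:inv} at time $n+1$; at $\zeta=0$ both sides vanish.

Finally, the working actions of labels $i\in\{0,+,-\}$ have value exactly $g_i^\top x$, because $V_n(\hat b)=U(\hat b)$. They dominate the corresponding starting actions by (c). So $V_{n+1}=U$ on $\mathcal N_0\cup\mathcal N_*$, by (a).
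\end{proof}

Apply Lemma~\ref{lem:simulate} to the run of Lemma~\ref{lem:program}. On the segment $\{E_i(t,1,0):0<t<2\}$, the function $V_{9j+1}$ is an affine function of $t$ plus a positive multiple of $q_{\delta_j}(t)$. It therefore has $2/\delta_j\ge2^{2^j}$ distinct slopes along this segment. This proves Theorem~\ref{thm:three}. \qed

\end{document}
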